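# The Bias of Hierarchical Monte-Carlo Planning: A Counterexample and a Short Corrected Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Vien and Toussaint (2015) state that hierarchical UCT (H-UCT) has bias $O(\ln n/n)$ at the root after $n$ simulations. This statement is false, so it has no proof at full strength. For every exploration constant, a two-level binary tree with a single random reward has bias at least an inverse power of $\ln n$. We give a short proof of what remains true on finite trees with bounded payoffs and well-defined recursively optimal values. Almost surely, only $O(\ln n)$ simulations take a suboptimal action. In deterministic domains the stated rate holds, with domain-dependent constants. In general the bias is at most an inverse power of an iterated logarithm of $n$, and this is tight up to the exponent.

## Introduction

UCT (Kocsis and Szepesvári 2006) plans by running a bandit algorithm at every node of a search tree. H-UCT (Vien and Toussaint 2015) combines it with a task hierarchy, so that each macro action has a search tree of its own. Suppose the top tree has depth $H$ and branching factor $K$, each sub-search tree has depth $T$ and branching factor $K_0$, and the exploration constant is $c$. Theorem 1 of Vien and Toussaint bounds the bias at the root by

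$$O\left(\big[KHc^2\ln n+K^H+H(TK_0\ln n+K_0^T)\big]/n\right). \tag{1}$$

However, a sub-search can start with a run of bad luck. The root gives an apparently inferior macro action only about $\ln n$ simulations, and the sub-search gives its apparently inferior action only about $\ln\ln n$ of those. So $O(\ln\ln n)$ unlucky samples can mislead the whole search, and their probability is only an inverse power of $\ln n$.

In this paper, we turn this observation into a counterexample. It refutes (1) even if the hidden constant may depend on the domain and on $c$. We then prove a corrected theorem for finite trees with bounded payoffs and well-defined recursively optimal values. The proof consists of one maximal inequality and one induction on visit counts. It uses no earlier theorem about UCB or UCT.

## Related Work

Vien and Toussaint model their theorem on the bias bound of Kocsis and Szepesvári for flat UCT. Their proof is in supplementary material, which we have not seen and do not use. Shah, Xie, and Xu (2020) showed that the flat proof is incomplete. It needs exponential concentration of the regret, whereas the regret of UCB can have polynomial tails (Audibert, Munos, and Szepesvári 2009). Chang (2024) also discusses this gap. Polynomial exploration bonuses were studied by Coquelin and Munos (2007), Auger, Couëtoux, and Teytaud (2013), and Shah, Xie, and Xu.

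The work closest to our counterexample is the deterministic chain of Coquelin and Munos, whose analysis was corrected by Orseau and Munos (2024). On that chain UCT has a very long transient, but the asymptotic rate is unaffected. We borrow the chain and its counting inequality. We combine them with an unlucky initial sample, which is the known mechanism behind the polynomial tails of UCB. We know of no earlier fixed instance that refutes the asymptotic rate.

On the positive side, Coquelin and Munos remark that flat UCT has asymptotically logarithmic regret because all nodes are visited infinitely often. Lisý et al. (2013) prove almost sure convergence by backward induction for other selection rules. Zhang et al. (2026) give logarithmic regret asymptotics for flat UCT with terminal rewards, with a coefficient summed along the optimal path. Li et al. (2026) bound the regret of a cost-aware flat UCT, using an exponential waiting time like the one in our Lemma 2. We claim no novelty for the logarithmic rate on flat deterministic trees.

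## Background

### Hierarchical UCT

We consider a finite tree of UCTs. A *node* is a decision point of a task, identified by the actions and observations that lead to it. A path contains at most $H$ top nodes, each with at most $K$ macro actions. Choosing a macro action enters its sub-search tree, whose paths contain at most $T$ nodes with at most $K_0$ actions each. When the subtask ends, control passes to the next top node, if there is one. We assume $H,T\ge1$, put $D=H+T$, and let $L$ be the number of node–action pairs.

The *payoff* at a node $u$ is the reward, possibly discounted, collected from $u$ until the task of $u$ ends. Payoffs lie in $[0,1]$. Let $N(u,a)$ count the selections of $a$ at $u$, let $Q(u,a)$ be their average payoff, and put $N(u)=\sum_aN(u,a)$. Counts start at zero. The tree policy selects an untried action if there is one, and otherwise maximizes

$$Q(u,a)+c\sqrt{\ln N(u)/N(u,a)},\qquad c>0. \tag{2}$$

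Ties are broken arbitrarily.

As in Algorithm 4 of Vien and Toussaint, a node that is not yet stored is added, and its task is then finished by a rollout. Rollouts neither add nodes nor update statistics. Hence at most $L$ simulations contain a rollout.

The estimate at the root is the average $\bar X_n$ of its first $n$ payoffs. Omitting the initial rollout would change this average by at most $1/n$.

### Two Inequalities

*Hoeffding's lemma* (Hoeffding 1963) says that if $X\in[0,1]$ has mean $\mu$, then $\mathbb E\,e^{\lambda(X-\mu)}\le e^{\lambda^2/8}$ for all real $\lambda$.

*Ville's inequality* (Ville 1939) says that a nonnegative supermartingale with $Y_0=1$ satisfies $\Pr(\sup_nY_n\ge y)\le1/y$ for all $y>0$.

We write $\ln^{(d)}$ for the $d$-fold iterated logarithm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the domain and on the parameters of the algorithm, but not on $n$.

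## H-UCT as a Sequence of Policies

Simulation $t$ draws an i.i.d. seed $\omega_t$, which supplies the initial state and the randomness of the generative model. This covers both MDPs and POMDPs. A *policy* chooses an action at every node. A simulation visits each node at most once, and its tie-breaking and rollout choices can be drawn in advance. Simulation $t$ therefore follows a policy $\pi_t$ that is fixed before $\omega_t$ is drawn.

Let $E_u$ be the set of seeds for which the actions on the path to $u$ produce the observations on that path. We omit nodes with $\Pr(E_u)=0$. For $e=(u,a)$ and $\omega\in E_u$, let $X_e(\pi,\omega)$ be the payoff at $u$ when we play the path to $u$, then $a$, and then $\pi$. Put $q^\pi(e)=\mathbb E[X_e(\pi,\omega)\mid E_u]$.

**Definition 1** *The domain has* well-defined values *if there is a function $q$ such that $q^\pi=q$ for every policy $\pi$ that maximizes $q(u,\cdot)$ at every node $u$. The maximizing actions are called* optimal. *We put $V^*=\max_a q(\mathrm{root},a)$, and the* bias *is $|\mathbb E\bar X_n-V^*|$.*

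These policies are the recursively optimal ones (Dietterich 2000). Backward induction yields such a $q$ whenever it meets no ties. Some condition of this kind is needed, since a tie inside a subtask could otherwise change the value of its parent.

Let $\Delta\in(0,1]$ be the smallest positive gap $\max_bq(u,b)-q(u,a)$, with $\Delta=1$ if there is none. Let $G$ count the suboptimal pairs $(u,a)$ for which the path to $u$ uses only optimal actions. If optimal play visits a single sequence of nodes, then

$$G\le H(K-1)+HT(K_0-1). \tag{3}$$

**Definition 2** *The* scope *of $u$ consists of the descendants of $u$ that are reached before the task of $u$ ends. The* rank *of $u$ is one more than the largest rank in its scope, and is $1$ if the scope is empty.*

Sub-search nodes have rank at most $T$, so all nodes have rank at most $D$. A rollout at $u$ continues throughout the scope of $u$. Consequently,

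$$N(v)\le N(u,a)\quad\text{if $v$ lies in the scope of $u$, below $a$.} \tag{4}$$

## Theoretical Results

### The Stated Bound Fails

We first give the counterexample. The case $H=T=1$ already contradicts (1).

**Theorem 1** *Let $c>0$ and $H,T\ge1$. There is an undiscounted hierarchical MDP with these depths, branching factors at most $2$, payoffs in $[0,1]$ and unique optimal actions, on which H-UCT has bias*

$$\Omega\big((\ln^{(D-1)}n)^{-\alpha}\big),\qquad \alpha=c^2(D+2)^2\ln(D+2).$$

*This holds for every rollout policy and every tie-breaking rule.*

*Proof.* Put $\delta=1/(D+2)$, $p=1-\delta$ and $r_d=(D+1-d)\delta$. Take a chain of nodes $u_1,\dots,u_D$ with two actions each.

- *Stop* at $u_d$ ends the episode with reward $r_d$.
- *Go* at $u_d$, for $d<D$, leads to $u_{d+1}$ with no reward.
- *Go* at $u_D$ ends the episode with a coin toss, which pays $1$ with probability $p$ and $0$ otherwise.

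The nodes $u_1,\dots,u_H$ are the top nodes. The remaining $T$ nodes form the sub-search tree of *go* at $u_H$. Every other macro action consists of one forced primitive step. Since $r_d\le r_1=p-\delta$, *go* is the unique optimal action at every $u_d$, and $V^*=p$.

First run the algorithm with a coin that always pays $0$. Once both actions at $u_d$ have been tried,

$$Q(u_d,\mathit{stop})=r_d,\qquad Q(u_d,\mathit{go})\le r_d-\delta.$$

By (2), *go* can be selected again only while $N(u_d,\mathit{go})\le\kappa\ln N(u_d)$, where $\kappa=c^2/\delta^2$. Define $n_0=n$ and $n_d=1+\kappa\ln n_{d-1}$. By (4) and induction on $d$, we have $N(u_d,\mathit{go})\le n_d$ after $n$ simulations. At most $D$ rollouts start on the chain, and no other rollout reaches the coin. The number of tosses is therefore at most

$$m=\lfloor n_D\rfloor+D=\kappa\ln^{(D)}n+O(1).$$

Now use the real coin. With probability $\delta^m$, its first $m$ tosses all pay $0$. On this event the first $n$ simulations coincide with those above, so at least $n-m$ of them do not toss the coin.

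Each toss has conditional mean $p$, and a simulation without a toss pays at most $p-\delta$. Hence

$$V^*-\mathbb E\bar X_n\ \ge\ \delta\,\Big(1-\frac mn\Big)\,\delta^m=\Omega\big((\ln^{(D-1)}n)^{-\kappa\ln(1/\delta)}\big).\qquad\square$$

The failure persists on a complete tree. For $H=T=1$, give the macro action *stop* a second primitive action, which pays $5/8$. The two macro actions then offer

$$\{1/2,\ 5/8\}\qquad\text{and}\qquad\{1/4,\ \mathrm{Bernoulli}(3/4)\}.$$

We still have $Q(u_1,\mathit{stop})\ge1/2$, so the bound $m$ is unchanged. A simulation without a toss now loses at least $1/8$. Thus, for $K=K_0=2$ and $H=T=1$, the bias is $\Omega\big((\ln n)^{-16c^2\ln4}\big)$, whereas (1) asserts $O(\ln n/n)$. Discounting is irrelevant here, because each episode has one primitive step.

### The Corrected Bound

Let $M_n$ be the number of the first $n$ simulations that contain a rollout or a suboptimal action.

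**Theorem 2** *Run H-UCT with any $c>0$ on a finite tree of UCTs with payoffs in $[0,1]$ and well-defined values. There is an almost surely finite random variable $B$ such that, for all $n\ge1$,*

$$M_n\le \frac{4c^2}{\Delta^2}\,G\ln n+B. \tag{5}$$

*Moreover:*

*(a) If the domain is deterministic, then $B$ can be taken constant, and the bias is at most $(4c^2\Delta^{-2}G\ln n+B)/n$.*

*(b) In general, the bias is $O\big((\ln^{(D-1)}n)^{-\beta}\big)$ for some $\beta>0$ that depends on the domain and on $c$.*

By (3), part (a) recovers the logarithmic terms of (1) when the optimal path is unique, up to a factor depending on $c$ and $\Delta$. By Theorem 1, part (b) is tight up to the value of $\beta$.

The proof compares each simulation with a repaired one. Let $\pi_t^*$ be $\pi_t$ with every suboptimal choice replaced by a fixed optimal one. For $e=(u,a)$, let $I_t(e)$ indicate that the tree policy selects $a$ at $u$ in simulation $t$. Write $N_n$ for the counts after $n$ simulations. Put $\varepsilon=\Delta/8$ and

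$$S_n(e)=\sum_{t\le n:\ I_t(e)=1}\big(X_e(\pi_t^*,\omega_t)-q(e)\big),\qquad Z=\max_e\ \sup_{n\ge0}\big(|S_n(e)|-\varepsilon N_n(e)\big).$$

The variable $Z\ge0$ is all we need to know about the noise.

**Lemma 1** *For $x\ge0$ we have $\Pr(Z>x)\le2L\exp(-\Delta x)$. In a deterministic domain, $Z=0$.*

*Proof.* Condition on everything that is fixed before $\omega_t$ is drawn. This determines $\pi_t^*$. It also makes $I_t(e)$ either identically zero or the indicator of $\omega_t\in E_u$. Given $I_t(e)=1$, the variable $X_e(\pi_t^*,\omega_t)\in[0,1]$ thus has mean $q(e)$, by Definition 1.

Since $\Delta^2/8=\Delta\varepsilon$, Hoeffding's lemma shows that

$$\exp\big(\Delta(\pm S_n(e)-\varepsilon N_n(e))\big)$$

is a supermartingale for either sign. Apply Ville's inequality and sum over both signs and all $L$ pairs. In a deterministic domain, every term of $S_n(e)$ vanishes. $\square$

The next lemma holds on each sample path with $Z<\infty$. Put $A=4c^2/\Delta^2$.

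**Lemma 2** *There is a constant $C\ge1$, depending only on $L$, $\Delta$ and $c$, with the following property. Define $B_0=Z+1$ and $B_r=\exp(CB_{r-1})$. If $u$ has rank $r$ and $a$ is suboptimal at $u$, then whenever $N_n(u)\ge1$,*

$$N_n(u,a)\le A\ln N_n(u)+B_r.$$

*Proof.* Put $C_1=\max\{4L/\varepsilon,\ (2LA/\varepsilon)^2\}$, and choose $C\ge1$ so that

$$1+C_1x+\exp(4C_1x/c^2)\le\exp(Cx)\quad\text{for all }x\ge1.$$

The sequence $B_r$ is then increasing. We use induction on $r$, and set $m=C_1B_{r-1}$.

*Step 1: an action tried at least $m$ times is estimated accurately.* Let $e=(u,b)$ be any pair at $u$, with current count $s\ge1$. A simulation counted in $s$ has payoff $X_e(\pi_t^*,\omega_t)$, unless it contains a rollout or a suboptimal tree selection in the scope of $u$. By (4) and the induction hypothesis, there are at most $L+L(A\ln s+B_{r-1})$ such exceptions. For $r=1$ the scope is empty and no hypothesis is needed.

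Each exception changes the sum of the payoffs by at most $1$. Using $Z+L\le LB_{r-1}$ and $\ln s\le\sqrt s$, we obtain

$$s\,|Q(e)-q(e)|\le\varepsilon s+Z+L+L(A\ln s+B_{r-1})\le\varepsilon s+2LB_{r-1}+LA\sqrt s.$$

For $s\ge m$, each of the last two terms is at most $\varepsilon s/2$. Therefore

$$|Q(e)-q(e)|\le\Delta/4\quad\text{whenever }N(e)\ge m. \tag{6}$$

*Step 2: a late suboptimal selection needs a large bonus.* Suppose that $a$ is selected when $s=N(u,a)\ge m$ and $N=N(u)\ge\exp(4m/c^2)$. Let $a^*$ be optimal at $u$, with count $s^*$. Untried actions come first, so $s^*\ge1$, and (2) gives

$$c\sqrt{\ln N/s}\ \ge\ Q(u,a^*)-Q(u,a)+c\sqrt{\ln N/s^*}.$$

If $s^*\ge m$, the right side is at least $\Delta/2$ by (6). If $s^*<m$, its last term is at least $2$, so the right side is at least $1$. In both cases $s\le A\ln N$.

At any other selection of $a$, we have $s<m$ or $s\le N<\exp(4m/c^2)$. Considering the last selection of $a$ up to time $n$, if there is one, we conclude that

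$$N_n(u,a)\le1+m+\exp(4m/c^2)+A\ln N_n(u)\le B_r+A\ln N_n(u).\qquad\square$$

*Proof of Theorem 2.* In a simulation without a rollout, the first suboptimal action is a tree selection at one of the $G$ pairs. Lemma 2 therefore gives

$$M_n\le L+G(A\ln n+B_D).$$

This is (5) with $B=L+GB_D$, which is almost surely finite by Lemma 1.

A simulation that is not counted in $M_n$ has the same root payoff as $\pi_t^*$ on the seed $\omega_t$. The latter payoff has mean $V^*$, and both lie in $[0,1]$. Hence

$$|\mathbb E\bar X_n-V^*|\le\mathbb EM_n/n. \tag{7}$$

In a deterministic domain $Z=0$, so $B$ is constant and (a) follows.

For (b), use $M_n\le n$ on the event $B_D>\sqrt n$. This gives

$$\mathbb EM_n/n\le O(n^{-1/2})+\Pr(B_D>\sqrt n).$$

Now invert the recursion for $B_r$, recalling that $D\ge2$. For large $n$, the event $B_D>\sqrt n$ implies $Z>C^{-1}\ln^{(D)}n-O(1)$. By Lemma 1, its probability is $O\big((\ln^{(D-1)}n)^{-\Delta/C}\big)$. This proves (b) with $\beta=\Delta/C$. $\square$

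### A Polynomial Bonus

The same proof shows that a change of bonus restores a rate close to (1) in stochastic domains.

**Corollary 1** *Under the assumptions of Theorem 2, replace $\ln N(u)$ in (2) by $N(u)^\theta$, where $0<\theta\le1/2$. Then the bias is at most $(4c^2\Delta^{-2}Gn^\theta+O(1))/n$.*

*Proof.* Lemma 1 and (7) do not depend on the bonus. In Lemma 2, Step 1 is unchanged because $s^\theta\le\sqrt s$. In Step 2, the threshold $\exp(4m/c^2)$ becomes $(4m/c^2)^{1/\theta}$. We obtain $N_n(u,a)\le AN_n(u)^\theta+B_r$, now with $B_r=CB_{r-1}^{1/\theta}$ for a suitable constant $C$.

Thus $B_D$ is a constant times a power of $Z+1$, and it has finite mean by Lemma 1. Substitute $M_n\le L+G(An^\theta+B_D)$ into (7). $\square$

## Discussion

The bound (1) confuses typical behavior with expected behavior. Under the assumptions of Theorem 2, almost every run makes only logarithmically many mistakes. But the additive term $B$ can be so heavy-tailed that rare runs dominate the bias. The proof of Theorem 1 applies unchanged to flat UCT on the same chain, so the flat $O(\ln n/n)$ bias bound also fails at every depth $D\ge2$.

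We do not recover the additive term $K^H+HK_0^T$ of (1), even in deterministic domains. Our constant is a tower of $D$ exponentials. For flat UCT, tower growth is unavoidable in the worst case. With $c=\sqrt2$ and ties broken toward stopping, the deterministic chain of depth $D$ takes a tower of $\Omega(D)$ exponentials many simulations to reach its optimal leaf (Coquelin and Munos 2007; Orseau and Munos 2024). We have not determined the best exponent between $\beta$ and $\alpha$.
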